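\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Assumption}{\bf Assumption}
\newtheorem{Problem}{\bf Problem}
\newtheorem{Definition}{\bf Definition}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Proposition}{\bf Proposition}
\newtheorem{Corollary}{\bf Corollary}
\newtheorem{Lemma}{\bf Lemma}
\newtheorem{Remark}{\bf Remark}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\xxi}{\boldsymbol{\xi}}
\newcommand{\eeta}{\boldsymbol{\eta}}
\newcommand{\zzeta}{\boldsymbol{\zeta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}

\title{Instantaneous Capture Input for Inverted Pendulums with Nonlinear Legs}
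\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The instantaneous capture input (ICI) of the variable-height inverted pendulum is the unique contact point and virtual leg stiffness that, held constant, bring the center of mass to rest. This paper asks whether an ICI still exists when another quantity, such as a knee torque, is held instead. We consider a planar point mass on a massless leg whose force increases smoothly from zero to infinity in both the leg length and a scalar effort. We prove that, without input bounds, every state is stopped by some constant input. That input is unique if the ratio of force to length does not increase with length. Under a weaker monotonicity condition, which admits stiffening legs and a two-link knee within its joint range, at most one such input leans the leg by $\arccos(2/3)\approx48.2^\circ$ or less. This angle is sharp for that class. For the same class and friction coefficients below $\sqrt5/2$, the resulting smooth ICI gives an inner approximation of the capture basin under effort, support and friction limits. It also gives a low-gain controller that reaches any strictly feasible target from compact sets strictly inside this approximation.
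\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{legged} robot that has been pushed must decide where to press on the ground and how hard. Capturability analysis studies when these decisions can bring it to a stop \cite{Koolen12}. For the linear inverted pendulum (LIP), one decision is enough: the contact point is placed at the instantaneous capture point and left there \cite{Pratt06}. The same point serves as a feedback variable for balance and walking \cite{Englsberger15}.

Several extensions remove the assumption of constant center of mass (CoM) height. The foot placement estimator uses a rigid leg \cite{Wight08}, and other methods prescribe a curved CoM path \cite{Pratt07,Ramos15}. In both cases one degree of freedom remains during stance. The variable-height inverted pendulum (VHIP) frees the height altogether. With unbounded stiffness, its capturability is decided by the ballistic trajectory \cite{Koolen16,Garcia19}. With bounded stiffness, its capture inputs are characterized by a boundedness condition \cite{Caron20}. Models without closed forms have been approached through sums-of-squares optimization \cite{Posa17} and through divergent components learned from data \cite{Caron26}.

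Liu, Chen, Wensing and Zhang \cite{Liu21} showed that one decision is enough for the VHIP as well. Each state has exactly one contact point and one virtual leg stiffness that stop the CoM when held constant. They called this pair the instantaneous capture input (ICI), and derived from it a capturability test and a balance controller. However, the construction depends on what is held. A constant virtual stiffness makes the leg force proportional to the leg length, so the dynamics are linear and the CoM moves on a straight line. The actuator of a real leg is commanded, and limited, in a different quantity such as knee torque. Holding that quantity leaves a coupled nonlinear system with two degrees of freedom. To our knowledge, it has not been asked whether such a leg has an ICI.

We answer this question for planar legs whose force increases from zero to infinity with length and with effort. There are three contributions. First, every state has a constant capture input, and exactly one if the virtual stiffness does not increase with length. The result of \cite{Liu21} is the borderline case. Second, under a monotonicity condition that covers stiffening legs and the two-link knee, uniqueness holds among inputs with leg lean at most $\arccos(2/3)$, and no larger angle is valid for this class. The angle corresponds to a friction coefficient of $\sqrt5/2\approx1.118$. Third, for this class and smaller friction coefficients, we extend the inner approximation and the controller design of \cite{Liu21} to effort and friction limits.

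\section{Problem Formulation}

Consider a point mass at $\bc=[c_x,c_z]^T$, joined by a massless leg to a contact point $[p,0]^T$ on level ground. As in the VHIP, the ground reaction acts along the leg. Attaching the leg at $p$ is exact for a point foot, and is an idealization when $p$ moves within a foot. Write
\[
\br=\begin{bmatrix}x\\z\end{bmatrix}=\begin{bmatrix}c_x-p\\c_z\end{bmatrix},\quad
\ell=|\br|,\quad \varphi=\arctan\frac{|x|}{z},
\]
and call $\varphi$ the \emph{lean}. The leg force per unit mass is $F(\ell,\theta)$, where $\theta>0$ is the \emph{effort}. With input $\bu=[p,\theta]^T$ and coordinate vectors $\be_x,\be_z$, the dynamics are
\begin{equation}\label{model}
\ddot\bc=f(\bc,\bu):=\lambda\br-g\be_z,\qquad \lambda:=F(\ell,\theta)/\ell .
\end{equation}
The state $\bs=[\bc^T,\dot\bc^T]^T$ lies in $\X=\{c_z>0\}$. The function $\lambda$ is the virtual leg stiffness, and the VHIP is the case $F=\theta\ell$. Subscripts $\ell$ and $\theta$ on $F$ and $\lambda$ denote partial derivatives. The following assumption holds throughout.

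\begin{Assumption}\label{as}
The law $F:(0,\infty)^2\to(0,\infty)$ is smooth, with $F_\ell>0$ and $F_\theta>0$. With either argument fixed, it maps $(0,\infty)$ onto $(0,\infty)$.
\end{Assumption}

The equation $F(h,\theta)=g$ defines the \emph{rest height} $h=h(\theta)$, which decreases from $\infty$ to $0$. The only equilibrium under a constant input is $\br^f=h\be_z$.

\begin{Definition}[Constant Capture Input]
A vector $\bu\in\R\times(0,\infty)$ is a \emph{constant capture input} of $\bs\in\X$ if the solution of \eqref{model} from $\bs$, with $\bu$ held constant, stays in $\X$ and converges to rest. Its \emph{lean} is the initial value of $\varphi$.
\end{Definition}

\begin{Definition}[ICI, after \cite{Liu21}]
A mapping $\xxi=[\xi_p,\xi_\theta]^T$ is an \emph{ICI} on $\D\subset\X$ if, under $\bu=\xxi(\bs)$, every trajectory from $\D$ stays in $\D$, converges to rest, and keeps $\xxi$ constant.
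\end{Definition}

The values of an ICI are thus constant capture inputs. Neither definition involves input bounds. An input signal is \emph{admissible} if the trajectory stays in $\X$ and satisfies
\begin{equation}\label{con}
\bu\in\U:=[p^-,p^+]\times[\theta^-,\theta^+],\qquad |c_x-p|\le\mu c_z,
\end{equation}
where $\theta^->0$ and $\mu>0$ is the friction coefficient. The \emph{capture basin} is the set of states that some admissible input brings to rest.

\begin{Problem}[Existence and Uniqueness]\label{pr1}
Find conditions on the leg law under which an ICI exists and is unique.
\end{Problem}

\begin{Problem}[Balancing]\label{pr2}
Use the ICI to certify capturability and to steer the CoM to a target under \eqref{con}.
\end{Problem}

Section~\ref{s_ici} treats Problem~\ref{pr1}. Sections~\ref{s_ca} and \ref{s_bc} treat Problem~\ref{pr2}, and Section~\ref{s_knee} applies the results to a knee. The longer proofs are in the Appendix.

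\section{Instantaneous Capture Input for Nonlinear Legs}\label{s_ici}

We first recall the VHIP construction in a form that does not depend on linearity. We then describe the motions that come to rest under a constant input, and state the main results.

\subsection{The ICI revisited}

For $F=\theta\ell$, a constant input stops the CoM exactly when
\begin{equation}\label{vhip}
\dot\bc=\sqrt\theta\,(\br^f-\br),\qquad \br^f=(g/\theta)\be_z .
\end{equation}
The vertical component determines $\theta$, and the horizontal component then determines $p$ \cite{Liu21}. Equation \eqref{vhip} describes the stable manifold of $\br^f$, so the ICI exists because these manifolds cover $\X$ exactly once as $\bu$ varies. For a nonlinear leg we have no formula for the manifolds, and both velocity components depend on both inputs.

\begin{Remark}
The sign of $F_\ell$ matters. Suppose $F>0$ and $F_\ell<0$, as for a passive spring, and let $\dot c_x=0\ne\dot c_z$. Since $x\dot x$ has derivative $\dot x^2+\lambda x^2$, convergence to rest forces $x\equiv0$. The vertical motion then conserves an energy above the minimum of a strictly convex potential, and cannot come to rest. Such a leg has no ICI on any neighborhood of a rest state.
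\end{Remark}

\subsection{Capture motions}

\begin{Proposition}[Capture Velocity]\label{p_v}
For each $\theta$ and each $\br$ with $z>0$, exactly one initial velocity $\bv(\br,\theta)$ gives a solution of \eqref{model} under constant input that stays in $\X$ and converges to rest. The mapping $\bv$ is smooth, and $P:=-\partial\bv/\partial\br$ is symmetric and positive definite.
\end{Proposition}

This graph property is classical for convex variational problems \cite{Rock73}. Appendix~\ref{a_v} includes a proof because of the constraint $z>0$. We call the solutions of $\dot\br=\bv(\br,\theta)$ \emph{capture motions}. By reflection symmetry, it suffices to describe those with $x\ge0$.

\begin{Proposition}[Shape of Capture Motions]\label{p_shape}
Along any capture motion other than the equilibrium:
\begin{itemize}
\item[(a)] If $x(0)>0$, then $x>0>\dot x$ at all times, and the angular momentum $L:=x\dot z-z\dot x$ satisfies
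\begin{equation}\label{Lb}
|\dot x|L\ge gx^2/2,\qquad \dot\varphi=-L/\ell^2<0 .
\end{equation}
\item[(b)] Every critical point of $\ell(t)$ is a strict local minimum, and $\ell(t)<\max\{\ell(0),h\}$ for $t>0$.
\item[(c)] $\dot\ell<0$ whenever $\ell\ge h$, and $\dot z>0$ whenever $\ell\le h$.
\end{itemize}
\end{Proposition}

\subsection{Existence and uniqueness}

By Proposition~\ref{p_v}, the constant capture inputs of a state are the solutions $(p,\theta)$ of
\begin{equation}\label{key}
\dot\bc=\bv(\bc-p\be_x,\theta).
\end{equation}

\begin{Theorem}[Existence]\label{t_ex}
Under Assumption~\ref{as}, every state in $\X$ has a constant capture input.
\end{Theorem}

For uniqueness, we use one of two conditions. The first implies the second.
\begin{itemize}
\item[(C1)] $\lambda_\ell\le0$ everywhere.
\item[(C2)] For each $\theta$, at least one of the functions
\[
\lambda,\qquad-\lambda,\qquad \kappa:=F_\theta/(\ell F_\ell)
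\]
is nonincreasing in $\ell$ on $(0,h(\theta)]$.
\end{itemize}
Condition (C2) places no restriction above the rest height. It covers softening legs ($\lambda_\ell\le0$) and stiffening legs ($\lambda_\ell\ge0$). Through $\kappa$, it also covers all laws $F_0(\theta\ell)$, and all laws $\theta F_0(\ell)$ with $\ell F_0'/F_0$ nondecreasing. Define
\[
\varphi^*:=\arccos(2/3),\qquad\text{so that}\quad\tan\varphi^*=\sqrt5/2 .
\]

\begin{Theorem}[Uniqueness]\label{t_un}
Let Assumption~\ref{as} hold.
\begin{itemize}
\item[(a)] Under (C1), every state has exactly one constant capture input. It defines the unique ICI on $\X$, which is smooth.
\item[(b)] Under (C2), every state has at most one constant capture input with lean at most $\varphi^*$. The states having one with lean below $\varphi^*$ form an open set $\D$, on which this input defines a smooth ICI $\xxi$.
\end{itemize}
\end{Theorem}

The proof studies the Jacobian of $(x,\theta)\mapsto-\bv$ at fixed $z$:
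\begin{equation}\label{J}
J=\begin{bmatrix}P_{xx}&R_x\\P_{xz}&R_z\end{bmatrix},\qquad \bR:=-\frac{\partial\bv}{\partial\theta}.
\end{equation}
Here the subscripts $x,z$ denote components. Although $P$ and $\bR$ are not explicit, they obey differential equations along capture motions. These give the signs of the principal minors of $J$, and the Gale--Nikaid\^o theorem \cite{Gale65} then gives injectivity (Appendices~\ref{a_lem} and \ref{a_un}).

For a large explicit set of states, the restriction on the lean holds automatically. Let $\tau_b:=(\dot c_z+\sqrt{\dot c_z^2+2gc_z})/g$ be the time to reach the ground in free fall.

\begin{Corollary}\label{c_ball}
Under (C2), every state with $|\dot c_x|\tau_b<\frac{\sqrt5}{2}c_z$ lies in $\D$ and has exactly one constant capture input.
\end{Corollary}

Indeed, if $x\ne0$, the first inequality in \eqref{Lb} reads $z+\dot z\tau-g\tau^2/2\ge0$ with $\tau=|x/\dot x|$. This is the ballistic condition of \cite{Koolen16}. Every constant capture input therefore has $|x|\le|\dot c_x|\tau_b$, and Theorems~\ref{t_ex} and \ref{t_un} apply.

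\subsection{Sharpness of the angle}

\begin{Theorem}[Sharpness]\label{t_sh}
For every $\varphi_1\in(\varphi^*,\pi/2)$, there is a law satisfying Assumption~\ref{as} and $\lambda_\ell>0$, hence (C2), for which some state has two distinct constant capture inputs with lean below $\varphi_1$.
\end{Theorem}

\begin{Remark}
The angle has a classical meaning. A rigid pendulum that coasts to rest upright carries the leg force $g(3\cos\varphi-2)$, which is negative beyond $\varphi^*$. A steeply stiffening leg imitates a rigid one but cannot pull, so beyond $\varphi^*$ its capture motions include a nearly ballistic arc. Appendix~\ref{a_sh} builds the example from this effect.
\end{Remark}

\section{Capturability Analysis via ICI}\label{s_ca}

When $\mu<\sqrt5/2$, the friction cone lies inside the cone of uniqueness. The question of whether a state can be stopped by a single admissible decision then has only one candidate to check.

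\begin{Theorem}[Inner Approximation]\label{t_in}
Suppose that (C2) holds and $\mu<\sqrt5/2$. A state has an admissible constant capture input if and only if it belongs to
\[
\Omega:=\{\bs\in\D\mid \xxi(\bs)\in\U,\ |c_x-\xi_p(\bs)|\le\mu c_z\}.
\]
In particular, $\Omega$ is contained in the capture basin. Under $\bu=\xxi$, with $h=h(\xi_\theta)$,
\begin{equation}\label{range}
\min\{c_z(0),h\cos\varphi(0)\}\le c_z\le\ell\le\max\{\ell(0),h\}.
\end{equation}
\end{Theorem}

To see this, note that an admissible constant capture input has lean below $\varphi^*$, so it equals $\xxi(\bs)$. Conversely, the lean never increases by Proposition~\ref{p_shape}(a), so the friction constraint holds forever if it holds initially. The upper bound in \eqref{range} is Proposition~\ref{p_shape}(b). For the lower bound, $z\ge h\cos\varphi(0)$ while $\ell\ge h$, and $z$ increases while $\ell<h$.

\section{ICI-based Balance Control}\label{s_bc}

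Holding the ICI leaves no choice of final position. Following \cite{Liu21}, we reach a target $\bc^d$ by steering the ICI to the input $\xxi^d$ whose equilibrium is $\bc^d$. That is, $\xi_p^d=c_x^d$ and $h(\xi_\theta^d)=c_z^d$.

In this section, $\br=\bc-\xi_p\be_x$, and $P,\bR$ are evaluated at $(\br,\xi_\theta)$. Differentiating $\dot\bc=\bv(\br,\xi_\theta)$ under an arbitrary input, and using $-P\bv=f(\bc,\xxi)$, gives
\begin{equation}\label{dxi}
N\dot\xxi=f(\bc,\bu)-f(\bc,\xxi),\qquad N:=[\,P\be_x,\ -\bR\,].
\end{equation}
Appendix~\ref{a_un} shows that $\det N=-\det J\ne0$ on $\D$. For a gain $k>0$, we command the ground reaction
\begin{equation}\label{ctl1}
\mathbf G=f(\bc,\xxi)+g\be_z-kN(\xxi-\xxi^d).
\end{equation}
When $G_z>0$, it is produced by the unique input with
\begin{equation}\label{ctl2}
p=c_x-c_zG_x/G_z,\qquad F(c_z|\mathbf G|/G_z,\theta)=|\mathbf G| .
\end{equation}
Then \eqref{dxi} becomes $\dot\xxi=-k(\xxi-\xxi^d)$.

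\begin{Theorem}[Balance Control]\label{t_bc}
Suppose that (C2) holds, $\mu<\sqrt5/2$ and $\xxi^d\in\mathrm{int}\,\U$. Let $\X_0\subset\Omega$ be a compact set on which $\xxi\in\mathrm{int}\,\U$ and $|c_x-\xi_p|<\mu c_z$. For all sufficiently small $k>0$ and all initial states in $\X_0$, the controller \eqref{ctl1}--\eqref{ctl2} is well defined and admissible, and $\bc\to\bc^d$, $\dot\bc\to\mathbf 0$.
\end{Theorem}

\section{Example: A Leg with a Knee}\label{s_knee}

Let a mass $m$ be carried by two links of length $b$, with knee flexion $\delta$ and knee torque $\theta$. Then $\ell=2b\cos(\delta/2)$, and virtual work gives
\begin{equation}\label{knee}
F=\frac{2\theta}{m\sqrt{4b^2-\ell^2}},\qquad e(\ell):=\frac{\ell F_\ell}{F}=\frac{\ell^2}{4b^2-\ell^2}.
\end{equation}
The force grows as the knee straightens. The virtual stiffness is not monotone, since it is smallest at $\delta=90^\circ$. However, $\kappa=1/(\theta e)$ decreases over the whole range.

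Fix any compact joint range $[\ell^-,\ell^+]\subset(0,2b)$. Extend $e$ from this range to a smooth nondecreasing function on $(0,\infty)$ with a positive lower bound, and extend $F$ by $\ell F_\ell=eF$. The extended law satisfies Assumption~\ref{as} and (C2), so Theorem~\ref{t_un} gives the following.

\begin{Corollary}
For each state, at most one pair of contact point and knee torque has lean at most $\varphi^*$ and, held constant, brings the leg \eqref{knee} to rest within its joint range.
\end{Corollary}

Theorems~\ref{t_in} and \ref{t_bc} now apply with $[\theta^-,\theta^+]$ as torque limits. They describe the physical knee as long as $\ell$ stays in the joint range, which \eqref{range} certifies in advance for the ICI policy. At the CoM height of $0.6$\,m used in \cite{Liu21}, Corollary~\ref{c_ball} gives the extended law exactly one constant capture input for every horizontal push up to $1.9$\,m/s. That input must still be checked against the support, torque, friction and joint limits.

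\section{Conclusion}

The ICI does not depend on the linear leg of the VHIP. Constant capture inputs exist for every leg law satisfying Assumption~\ref{as}. They are unique for softening legs. For the class (C2), which contains the two-link knee, they are unique up to the sharp lean $\arccos(2/3)$. We have not decided whether the knee itself retains uniqueness beyond this angle, and we have not determined the exact capture basin. The ICI is defined implicitly by \eqref{key}, and its numerical evaluation on a robot remains to be studied.

\appendices

\section{Proofs of Propositions~\ref{p_v} and \ref{p_shape}}\label{a_v}

\emph{Proposition~\ref{p_v}.} Under a constant input, $\ddot\br=\nabla\Psi(\br)$, where
\[
\Psi(\br)=\int_h^\ell\big(F(y,\theta)-g\big)\,dy+g(\ell-z).
\]
On $\R^2$, the function $\Psi$ is $C^1$, convex, coercive and nonnegative, and it vanishes only at $\br^f$. For $\br\ne\mathbf0$, its Hessian is $H=\lambda I+(\lambda_\ell/\ell)\br\br^T$. Its eigenvalues are $F_\ell>0$ along $\br$ and $\lambda>0$ across $\br$.

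By the direct method, the action $\int_0^\infty(\frac12|\dot\br|^2+\Psi)\,dt$ has a minimizer with given $\br(0)$. The minimizer solves $\ddot\br=\nabla\Psi$. Finite action gives $\br\to\br^f$, and then $\dot\br\to\mathbf0$ because $\ddot\br$ is bounded. If $z$ were ever negative, replacing $z$ by $|z|$ would lower the action. So $z\ge0$, and $z=0$ is impossible because $\ddot z=-g$ there. For two bounded solutions with the same initial position, $|\br_1-\br_2|^2$ is convex in $t$, bounded and initially zero. Hence they coincide.

The equilibrium is hyperbolic. Its stable manifold in $\X$ is therefore an immersed surface depending smoothly on $\theta$. The tangent vectors are the initial data of decaying solutions of $\ddot\eeta=H\eeta$. Any two such solutions satisfy
\[
-\eeta_1(0)\cdot\dot\eeta_2(0)=\int_0^\infty(\dot\eeta_1\cdot\dot\eeta_2+\eeta_1^TH\eeta_2)\,dt .
\]
The right side is symmetric and positive definite. Thus the projection of the manifold to $\br$ is a local diffeomorphism. It is bijective, so $\bv$ is smooth. Since $\dot\eeta=-P\eeta$, the claims on $P$ follow.

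\emph{Identities.} Write $\mathbf a\wedge\mathbf b=a_xb_z-a_zb_x$, $T=\operatorname{tr}P$ and $D=\det P$. Conservation of energy and the equation of motion give
\begin{equation}\label{alg}
|\bv|^2=2\Psi,\qquad P\bv=g\be_z-\lambda\br .
\end{equation}
Differentiating these in $\br$ and $\theta$ yields, along capture motions,
\begin{gather}
\dot P=P^2-H,\qquad \dot\bR=P\bR-\lambda_\theta\br,\label{ric}\\
\bR\cdot\bv=-W,\qquad W:=\int_h^\ell F_\theta(y,\theta)\,dy.\label{W}
\end{gather}
Note that $W$ has the sign of $\ell-h$. Every solution of $\dot\eeta=-P\eeta$ decays exponentially, so \eqref{ric} gives
\begin{equation}\label{dual}
(\bR\cdot\eeta)(0)=\int_0^\infty\lambda_\theta\,\br\cdot\eeta\,dt .
\end{equation}

We use two elementary facts. If $Y$ is bounded, $\dot Y=k_1Y-k_2$, and $k_1(t)$ has a positive limit, then
\begin{equation}\label{tail}
Y(t)=\int_t^\infty k_2(\tau)\,e^{-\int_t^\tau k_1}\,d\tau .
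\end{equation}
Also, a $C^1$ function that is positive for large $t$, but not for all $t\ge0$, has a last zero, where its derivative is nonnegative.

\emph{Proposition~\ref{p_shape}.} On the axis $x=0$, the component $v_z$ is strictly decreasing in $z$ and vanishes at $h$, which gives (b) and (c). Now let $x(0)>0$.

(a) Since $\ddot x=\lambda x$, the product $x\dot x$ increases strictly to $0$. Hence $x>0>\dot x$. From $\dot L=-gx$ we get $L(t)=g\int_t^\infty x\,d\tau$. The convex function $x(\tau)$ lies above its tangent at $t$, so this integral is at least $x^2/(2|\dot x|)$.

(b) Let $M:=L+(P\br)\wedge\br$. We have $P^2=TP-DI$, $(H\br)\wedge\br=0$ and $(P\bv)\wedge\br=-gx$. Also $(P\br)\wedge\bv=TL-\br\wedge P\bv=TL-gx$. Therefore
\[
\dot M=TM-3gx,
\]
and $M>0$ by \eqref{tail}. Put $\mathbf a=\bv-P\br$, so that $\frac{d}{dt}(\br\cdot\bv)=\mathbf a\cdot\bv$ and $\mathbf a\wedge\br=-M$. For every vector $\eeta$, the Binet--Cauchy identity gives
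\begin{equation}\label{BC}
(\mathbf a\cdot\eeta)(\br\cdot\bv)-(\br\cdot\eeta)(\mathbf a\cdot\bv)=-M\,\eeta\wedge\bv .
\end{equation}
Taking $\eeta=\br$ at a point where $\dot\ell=0$ yields $\ell^3\ddot\ell=ML>0$. So $\ell$ has no interior maximum, and the bound follows from $\ell\to h$.

(c) If $\ell\ge h$, all later lengths are smaller. Thus $\dot\ell\le0$, and equality is excluded by (b). If $\ell\le h$, then $F\le g$ from then on, so $\ddot z=F\cos\varphi-g<0$. Since $\dot z\to0$, we get $\dot z>0$.

\section{Proof of Theorem~\ref{t_ex}}

Fix $z=c_z$, and assume by symmetry that $X:=-\dot c_x\ge0$. Consider a capture motion starting at $x\ge\max\{z,h\}$. Its leg length never exceeds $2x$. While its abscissa lies in $[x/2,x]$, its horizontal acceleration is therefore at least $F(x/2,\theta)/4$. Integrating over the abscissa gives
\begin{equation}\label{grow}
v_x^2\ge xF(x/2,\theta)/4 .
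\end{equation}
As a function of $x$, $-v_x$ is odd, has derivative $P_{xx}>0$, and is unbounded by \eqref{grow}. Hence $-v_x=X$ has a unique solution $x(\theta)\ge0$, which is continuous in $\theta$. Along this curve,
\[
X^2+v_z^2=2\Psi\ge2\int_h^z\big(F(y,\theta)-g\big)\,dy .
\]
By Assumption~\ref{as}, the right side tends to infinity both as $\theta\to0$ and as $\theta\to\infty$. It remains to find the sign of $v_z$.

For large $\theta$ we have $h<z$, and \eqref{grow} at $x=z$ shows that $x(\theta)<z$. Then $\dot\ell<0$ gives $v_z\le X$, so $v_z\to-\infty$. For small $\theta$ we have $h>\sqrt2z$. If $\ell\le h$, then $v_z\ge0$. Otherwise $x(\theta)>z$, and $L>0$ gives $v_z\ge-X$. So $v_z\to+\infty$. By continuity, $v_z=\dot c_z$ for some $\theta$, which solves \eqref{key}.

\section{Two Sign Lemmas}\label{a_lem}

Let $a:=zP_{xx}-xP_{xz}$. For $x>0$, this is the derivative of $-v_x$ with respect to $\varphi$ at fixed $\ell$. The first lemma needs only Assumption~\ref{as}, and is the source of the angle $\varphi^*$.

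\begin{Lemma}\label{l_a}
If $x>0$, $\ell>h$ and $\varphi\le\varphi^*$, then $a>0$.
\end{Lemma}

\begin{IEEEproof}
We first show that the capture motion from this point satisfies
\begin{equation}\label{cent}
L^2\le gz\ell^2\quad\text{for all }t\ge0 .
\end{equation}
We have $\frac{d}{dt}L^2=2g\ell^3\sin\varphi\,\dot\varphi$, a polar form of the orbital energy relation \cite{Pratt07}. At a time when $\ell\ge h$, all later lengths are smaller. Hence
\[
L^2\le2g\ell^3(1-\cos\varphi)\le g\ell^3\cos\varphi,
\]
because $\cos\varphi\ge2/3$. At a time when $\ell<h$, the motion has crossed $\ell=h$ at a height of at least $2h/3$, and has risen since. Hence $L^2/\ell^2\le2\Psi\le2g(h-z)\le gz$. This proves \eqref{cent}.

Next, \eqref{ric} gives
\[
\dot a=Ta-(D+\lambda)z+\dot zP_{xx}-\dot xP_{xz},
\]
and $a\to hP_{xx}(\br^f)>0$. At a zero of $a$, we have $P\be_x=\rho\br$ for some $\rho>0$. The second equation of \eqref{alg} then gives
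\[
\rho\,\br\cdot\bv=-\lambda x<0,\qquad D\dot z=gP_{xx}-\lambda a=\rho gx>0 .
\]
Thus $0<\ell^2\dot z=z\,\br\cdot\bv+xL<xL$. It follows that
\[
\dot z\dot a=\rho L\dot z-\rho gxz-\lambda z\dot z<\rho x\,(L^2/\ell^2-gz)\le0 .
\]
So $\dot a<0$ at every zero, and $a$ has no last zero.
\end{IEEEproof}

\begin{Lemma}\label{l_in}
Let $x>0$ and $\ell<h$. Suppose that (C1) holds, or that (C2) holds and $\varphi\le\varphi^*$. Then $P_{xz}\ge0$ or $R_x>0$.
\end{Lemma}

\begin{IEEEproof}
The capture motion from this point stays in $\ell<h$ and has $\dot z>0$. Let $\dot\eeta=-P\eeta$ with $\eeta(0)=\be_x$, and put $w=\br\cdot\eeta$. By \eqref{ric},
\begin{equation}\label{Pxz}
\dot P_{xz}=TP_{xz}-\lambda_\ell xz/\ell .
\end{equation}
If $\lambda$ is nondecreasing on $(0,h]$, then $P_{xz}\ge0$ by \eqref{tail}. If it is nonincreasing, then $P_{xz}\le0$ along the motion. In that case $\eeta$ stays in the closed positive quadrant, and $R_x>0$ by \eqref{dual}.

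It remains to treat the case where $\kappa$ is nonincreasing and $\varphi\le\varphi^*$. Let $\bV:=P\br+\bv/2$. It satisfies $\dot\bV=P\bV-F_\ell\br$, so \eqref{dual} holds with $\bV,F_\ell$ in place of $\bR,\lambda_\theta$. Applying it to the solutions $\eeta$ and $\bv$ gives
\begin{equation}\label{V}
V_x(0)=\int_0^\infty F_\ell w\,dt,\qquad \bV\cdot\bv=\int_\ell^hyF_\ell\,dy>0 .
\end{equation}
We show that $V_x>0$, and then compare $R_x$ with $V_x$. Let $\omega:=-\dot x/x$. It obeys the Riccati equation $\dot\omega=\omega^2-\lambda$ used in \cite{Caron20}. It tends to $P_{xx}(\br^f)$, because $v_x$ vanishes on the axis.

\emph{Step 1: if $P_{xx}\ge\omega/2$ on $[t_0,\infty)$, then $V_x>0$ there.} Since
\begin{equation}\label{Vx}
V_x=x(P_{xx}-\omega/2)+zP_{xz},
\end{equation}
we can eliminate $P_{xz}$ from the equation for $V_x$:
\[
\dot V_x=\Big(P_{xx}+\frac{V_z}{z}\Big)V_x-x\Big[F_\ell+\frac{V_z}{z}\Big(P_{xx}-\frac\omega2\Big)\Big].
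\]
Moreover, $V_z\to hP_{zz}(\br^f)>0$. At a last zero of $V_z$ in $[t_0,\infty)$, \eqref{tail} would give $V_x>0$. Then $\bV\cdot\bv=V_x\dot x<0$, contrary to \eqref{V}. So $V_z>0$ on $[t_0,\infty)$, and $V_x>0$ by \eqref{tail}.

\emph{Step 2: $P_{xx}>\omega/2$ for all $t\ge0$.} Define
\[
\zzeta:=\begin{bmatrix}1\\-\max\{P_{xz},0\}/P_{zz}\end{bmatrix},\quad q:=\zzeta^TP\zzeta,\quad \sigma:=\tfrac34\cos\varphi .
\]
Then $q=P_{xx}-\max\{P_{xz},0\}^2/P_{zz}$ is $C^1$, with $q\le P_{xx}$ and $\dot q=\zzeta^T\dot P\zzeta$. Since $\sigma\in[\frac12,\frac34]$, it suffices to show that $q-\sigma\omega>0$. This function tends to $P_{xx}(\br^f)/4>0$. Suppose that it has a last zero $t_0$. By Step~1, $V_x(t_0)>0$. We make three estimates at $t_0$.

First, if $P_{xz}\ge0$, then $P\zzeta=q\be_x$. Otherwise $P\zzeta=[q,P_{xz}]^T$ and $P_{xx}=\sigma\omega$, so \eqref{Vx} gives $|P_{xz}|<(\omega/4)\tan\varphi$. In both cases,
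\[
|P\zzeta|^2\le\big(\sigma^2+\tfrac5{64}\big)\omega^2 .
\]
Second, the component of $\zzeta$ across $\br$ is $\cos\varphi-\zeta_z\sin\varphi\ge\cos\varphi$. Hence $\zzeta^TH\zzeta\ge\lambda\cos^2\varphi$. Third, \eqref{Lb} and $F\le g$ give
\[
\omega\dot\sigma=\tfrac34\,\omega L\sin\varphi/\ell^2\ge\tfrac38\lambda\sin^2\varphi .
\]
Combining these with \eqref{ric} yields
\begin{align*}
\tfrac{d}{dt}(q-\sigma\omega)\le{}&\omega^2\big[\tfrac5{64}-\sigma(1-\sigma)\big]\\
&-\tfrac\lambda8\big(5\cos^2\varphi-6\cos\varphi+3\big).
\end{align*}
Here $\sigma(1-\sigma)\ge3/16$, and the quadratic in $\cos\varphi$ is positive. The derivative is thus negative, a contradiction. By Step~1, $V_x(0)>0$.

\emph{Step 3: $R_x(0)>0$.} The Wronskian $\eeta\wedge\bv$ keeps the sign of its initial value $\dot z(0)>0$. Since $\dot w=\mathbf a\cdot\eeta$, identity \eqref{BC} shows that $\alpha:=w/(\ell\dot\ell)$ decreases in time wherever $\dot\ell\ne0$.

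By Proposition~\ref{p_shape}(b), the length first falls to a minimum $\ell_m$, possibly in zero time, and then rises to $h$. Let $\beta_+(y)$ be the value of $\alpha$ when the rising arc has length $y$. Let $\beta_-(y)$ be the value of $-\alpha$ when the falling arc has length $y$, and set $\beta_-(y)=0$ for $y>\ell(0)$. The function $\beta_+$ is decreasing. If the falling arc is nonempty, then $\alpha(0)<0$, so $\beta_-$ is positive and decreasing until it drops to zero. Hence $\beta:=\beta_++\beta_-$ is decreasing on $(\ell_m,h)$.

Changing variables in \eqref{V} and \eqref{dual} gives
\[
V_x(0)=\int_{\ell_m}^hyF_\ell\,\beta\,dy,\qquad R_x(0)=\int_{\ell_m}^h\kappa\,yF_\ell\,\beta\,dy .
\]
Choose $y_0\in[\ell_m,h]$ with $\beta\ge0$ to its left and $\beta\le0$ to its right. Since $\kappa$ is nonincreasing, $(\kappa-\kappa(y_0))\beta\ge0$. Therefore $R_x(0)\ge\kappa(y_0)V_x(0)>0$.
\end{IEEEproof}

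\section{Proof of Theorem~\ref{t_un}}\label{a_un}

We work on the half-plane $z>0$ in case (a), and on the cone $\varphi\le\varphi^*$ in case (b). Capture motions do not leave these sets. We claim that $R_z>0$ and $\det J>0$ there. Both quantities are even in $x$.

On the axis, $P_{xz}=R_x=0$, and $R_z>0$ by \eqref{ric} and \eqref{tail}. The claim holds there for every leg law.

Now follow a capture motion with $x>0$, and put $B:=\br\wedge\bR=xR_z-zR_x$. Substituting $z\bR=R_z\br-B\be_x$ into $\dot B=\bv\wedge\bR+\br\wedge P\bR$ gives
\begin{equation}\label{B}
\dot B=\frac{a+\dot z}{z}B-\frac MzR_z .
\end{equation}
The coefficient of $B$ tends to $P_{xx}(\br^f)>0$, and $R_z$ is positive for large $t$. Suppose that $R_z$ has a last zero. There $B>0$ by \eqref{tail}, so $R_x<0$. Then \eqref{W} gives $W=-R_x\dot x<0$, that is, $\ell<h$. Also $0\le\dot R_z=P_{xz}R_x-\lambda_\theta z$, which forces $P_{xz}<0$. This contradicts Lemma~\ref{l_in}. Hence $R_z>0$ throughout, and $B>0$ by \eqref{B}.

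From \eqref{alg}, \eqref{W} and the definitions,
\begin{align}
|\dot x|\det J&=\lambda xR_z-P_{xz}W,\label{d1}\\
z\det J&=aR_z+P_{xz}B.\label{d2}
\end{align}
There are three cases.
\begin{itemize}
\item If $P_{xz}W\le0$, then $\det J>0$ by \eqref{d1}.
\item If $P_{xz}<0$ and $W<0$, then $R_x>0$ by Lemma~\ref{l_in}, and $\det J>0$ by \eqref{J}.
\item If $P_{xz}>0$ and $W>0$, then (C1) fails by \eqref{Pxz}, so we are in case (b). Lemma~\ref{l_a} gives $a>0$, and $\det J>0$ by \eqref{d2}.
\end{itemize}
This proves the claim. Since $P_{xx}>0$, all principal minors of $J$ are positive.

The Gale--Nikaid\^o theorem \cite{Gale65} states that a differentiable map from a closed rectangle in $\R^n$ to $\R^n$ is injective if all principal minors of its Jacobian are positive everywhere. At fixed $z$, any two of the pairs $(x,\theta)$ under consideration lie in such a rectangle. So \eqref{key} has at most one solution among them.

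Consequently, $(\bc,\bu)\mapsto(\bc,\bv(\bc-p\be_x,\theta))$ is a diffeomorphism onto an open set, where in case (b) we restrict to $\varphi<\varphi^*$. The image is $\X$ in case (a), by Theorem~\ref{t_ex}, and is $\D$ in case (b). The inverse defines a smooth mapping $\xxi$. A constant capture input remains one at every later state of its motion, and its lean does not increase. By uniqueness, $\xxi$ is constant along that motion, which is therefore the closed-loop solution. Thus $\xxi$ is an ICI.

\section{Proof of Theorem~\ref{t_sh}}\label{a_sh}

Choose units with $g=1$.

\emph{Step 1: a point with $a<0$.} Take the force $\ell^\gamma$ with $\gamma>1$, for which $h=1$. Let $X_\gamma(\varphi)$ be the value of $-v_x$ at $\br=[\sin\varphi,\cos\varphi]^T$. There $|\bv|^2=2(1-\cos\varphi)$. Proposition~\ref{p_shape}(c) gives $0<v_z<X_\gamma\tan\varphi$, so $X_\gamma>|\bv|\cos\varphi$. In particular,
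\[
X_\gamma(\varphi^*)>X^*:=\max_{0\le z\le1}z\sqrt{2(1-z)},
\]
because the maximum is attained at $z=2/3$, and only there.

We show that $X_\gamma(\varphi_1)<X^*$ for some $\gamma$. The capture motions from the angle $\varphi_1$ stay in the unit disc, with $\dot z>0$ and $0<\lambda\le1$. As $\gamma\to\infty$, a subsequence converges in $C^1$ on bounded intervals, and $\lambda$ converges weak-$*$. The limit satisfies
\[
\ddot\br=\lambda\br-\be_z,\quad|\dot\br|^2=2(1-z),\quad\ell\le1,\quad\dot z\ge0 .
\]
Here $\lambda\ge0$, and $\lambda=0$ almost everywhere on $\{\ell<1\}$. Hence
\begin{equation}\label{lim}
\tfrac{d^2}{dt^2}(\ell^2/2)=2-3z+\lambda\ell^2\quad\text{a.e.}
\end{equation}
The left side vanishes almost everywhere on $\{\ell=1\}$, so $z\ge2/3$ almost everywhere on that set.

Let $t_1$ be the first time with $\ell=1$ and $z\ge2/3$, or $\infty$ if there is none. It is positive because $z(0)<2/3$. On $[0,t_1)$ we have $\lambda=0$ almost everywhere, so the motion is ballistic. Since $\dot z\ge0$, the time $t_1$ is finite and $z$ increases strictly on $[0,t_1]$. At $t_1$ the velocity is tangent to the circle. Therefore
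\[
|\dot x(0)|=|\dot x(t_1)|=z(t_1)\sqrt{2(1-z(t_1))}.
\]
If $z(t_1)=2/3$, then \eqref{lim} makes $\ell^2$ strictly convex on $[0,t_1]$, with zero derivative at $t_1$. This contradicts $\ell(0)=\ell(t_1)$. Hence $|\dot x(0)|<X^*$.

Fix a large $\gamma$ in the subsequence, so that $X_\gamma(\varphi_1)<X_\gamma(\varphi^*)$. Since $X_\gamma'=a$, some point of the unit circle with $\varphi^*<\varphi<\varphi_1$ has $a<0$. By continuity, so does a point $\br_0$ with $|\br_0|>1$ and lean below $\varphi_1$.

\emph{Step 2: dependence on the effort.} Along the capture motion from $\br_0$, solve $\dot\eeta=-P\eeta$ with $\eeta(0)=[-P_{xz},P_{xx}]^T$. Then $w=\br\cdot\eeta$ starts at $a<0$, so it is negative on some interval $[0,\tau]$. For $t\ge\tau$, Proposition~\ref{p_shape}(b) gives $\ell(t)\le\ell_1:=\max\{\ell(\tau),1\}<|\br_0|$.

Let $\chi(\ell)$ be smooth and nondecreasing, zero exactly for $\ell\le\ell_1$, and constant for large $\ell$. Given $C>0$, let $\psi(\theta)$ be smooth and increasing, with $\psi(1)=0$, $\psi'(1)=C$ and $\sup|\psi|\cdot\sup\ell\chi'<\gamma-1$. The law
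\[
F(\ell,\theta)=\theta\,\ell^\gamma e^{\chi(\ell)\psi(\theta)}
\]
satisfies Assumption~\ref{as} and $\lambda_\ell>0$, and equals $\ell^\gamma$ at $\theta=1$. By \eqref{dual},
\[
\det J(\br_0,1)=\int_0^\infty\ell^{\gamma-1}\big(1+C\chi(\ell)\big)w\,dt .
\]
We have $w<0$ wherever $\chi(\ell)>0$, which includes $t=0$. So the integral is negative for large $C$.

On the axis, $\det J>0$. At the height $z_0$ of $\br_0$, the Jacobian determinant of $(x,\theta)\mapsto-\bv$ thus takes both signs on the connected open set $\{|x|<z_0\tan\varphi_1,\ \theta>0\}$. A continuous injective map of a planar domain into the plane has constant orientation, so this map is not injective. Two pairs $(x,\theta)$ with the same image give two constant capture inputs of one state.

\section{Proof of Theorem~\ref{t_bc}}

In the coordinates $(\br,\xxi)$ on $\D$, the closed loop is
\[
\dot\xxi=-k(\xxi-\xxi^d),\qquad\dot\br=\bv(\br,\xi_\theta)+k(\xi_p-\xi_p^d)\be_x .
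\]
The convex hull $\Xi$ of $\xxi(\X_0)\cup\{\xxi^d\}$ is a compact subset of $\mathrm{int}\,\U$, and $\xxi$ stays in it. Choose $\mu'\in(0,\mu)$, $0<z_1<h(\theta^+)/\sqrt{1+\mu^2}$ and $\ell_2>h(\theta^-)$ such that the compact convex set
\[
\K=\{\br\mid|x|\le\mu'z,\ z\ge z_1,\ \ell\le\ell_2\}
\]
contains all initial values of $\br$.

By Proposition~\ref{p_shape}(a) and (c), $\bv(\cdot,\theta)$ points strictly inward on every boundary piece of $\K$, for all $\theta\in[\theta^-,\theta^+]$. By compactness, $\K\times\Xi$ is invariant for small $k$. On this set, $\mathbf G$ tends uniformly to $f(\bc,\xxi)+g\be_z$ as $k\to0$, so $G_z>0$ for small $k$ and $\bu\to\xxi$ uniformly. Hence \eqref{con} holds for small $k$.

Let $\br^d=c_z^d\be_z\in\K$. There is $\nu>0$ with $P(\cdot,\xi_\theta^d)\succeq\nu I$ on $\K$. Since $\K$ is convex and $\bv(\br^d,\xi_\theta^d)=\mathbf0$,
\[
(\br-\br^d)\cdot\bv(\br,\xi_\theta^d)\le-\nu|\br-\br^d|^2 .
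\]
The difference $\dot\br-\bv(\br,\xi_\theta^d)$ tends to zero because $\xxi\to\xxi^d$. Therefore $\br\to\br^d$, which gives $\bc\to\bc^d$ and $\dot\bc\to\mathbf0$.

\end{document}
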